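# The size of finite complementarity Z-spectra of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A generic real tensor of order $m\ge3$ and dimension $n$ has at most $(m^n-2^n)/(m-2)$ complementarity Z-eigenvalues. The semidefinite algorithm for these eigenvalues assumes only that there are finitely many. We show that finiteness does not imply the generic bound. For every $m\ge 3$ and $n\ge260$, some tensor with finitely many complementarity Z-eigenpairs exceeds it, and the excess factor can grow exponentially in $n$. We also determine the order of the excess. For fixed $m\ge3$ and $k\ge1$, among tensors whose equality constraints have a complex solution set of dimension at most $k$, the largest finite spectrum has $\Theta(n^km^n)$ elements. The same results hold for ordinary Z-eigenvalues, with the Cartwright–Sturmfels number as the generic bound and $(m-1)^n$ in place of $m^n$. Tensors are not assumed to be symmetric.

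**Keywords** Complementarity Z-eigenvalue · Nonsymmetric tensor · Number of real solutions · Complete intersection

**Mathematics Subject Classification** 15A18 · 15A69 · 14P25 · 90C33

## 1 Introduction

Let $T^m(\mathbb R^n)$ be the space of real tensors of order $m$ and dimension $n$. We assume $m\ge3$ throughout. A tensor $\mathcal A=(a_{i_1\cdots i_m})$ determines the polynomial map

$$\mathcal Ax^{m-1}=\Big(\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n},$$

and every $n$-tuple of real forms of degree $m-1$ arises in this way. We write $\mathcal Ax^m=x^T\mathcal Ax^{m-1}$, and $\circ$ for the entrywise product.

**Definition 1.1** ([16, 18, 20]) Let $(\lambda,x)\in\mathbb R\times\mathbb R^n$ with $x^Tx=1$, and put $w=\lambda x-\mathcal Ax^{m-1}$. The pair is a *Z-eigenpair* if $w=0$. It is a *complementarity Z-eigenpair*, or *CZ-eigenpair*, if

$$x\ge0,\qquad w\ge0,\qquad x\circ w=0 .$$

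The corresponding numbers $\lambda$ form the *Z-spectrum* and the *CZ-spectrum*. For odd $m$, Z-eigenvalues come in pairs $\pm\lambda$, and we count each pair once.

Both spectra can be infinite. For instance, when $n=2$ and $\mathcal Ax^2=x_1x$, the CZ-spectrum is $[0,1]$ [20, Example 1.2]. Nie and Zhang [15] and Zeng [20] gave semidefinite algorithms that list the Z-eigenvalues and the CZ-eigenvalues, respectively, under the sole assumption that the spectrum is finite. These algorithms make one outer iteration for each eigenvalue. This raises the question studied here: *how large can a finite spectrum be?*

There is an obvious candidate. The count of complex eigenvectors by Cartwright and Sturmfels [5] shows that a generic tensor has at most

$$\gamma_Z=\frac{(m-1)^n-1}{m-2}\qquad\text{and}\qquad\gamma_{CZ}=\frac{m^n-2^n}{m-2}$$

eigenvalues of the two kinds (see Proposition 3.1). Kozhasov [11] proved that all $\gamma_Z$ eigenvector lines can be real. For complementarity eigenvalues of tensor pairs, Ling, He and Qi [12] and Fan, Nie and Zhou [7] proved the bound $nm^{n-1}$ under nonsingularity hypotheses. All these upper bounds rest on assumptions over $\mathbb C$, whereas finiteness of the spectrum concerns only real solutions. To measure the difference, we use the following varieties.

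**Definition 1.2** With $w=\lambda x-\mathcal Ax^{m-1}$, let

$$V_Z(\mathcal A)=\{(\lambda,x)\in\mathbb C^{n+1}: w=0,\ x^Tx=1\},$$
$$V_{CZ}(\mathcal A)=\{(\lambda,x)\in\mathbb C^{n+1}: x\circ w=0,\ x^Tx=1\}.$$

For $\star\in\{Z,CZ\}$, let $L_\star(m,n,k)$ be the largest number of $\star$-eigenvalues of a tensor $\mathcal A\in T^m(\mathbb R^n)$ that has a finite $\star$-spectrum and satisfies $\dim V_\star(\mathcal A)\le k$. Put

$$D=m\ \text{ if }\star=CZ,\qquad D=m-1\ \text{ if }\star=Z.$$

The condition on the dimension is vacuous for $k=n$. Our main result, Theorem 3.1, states that for $n\ge8$ and $1\le k\le n$,

$$D^{n-1}\Big(\frac{n}{256k}\Big)^k\ \le\ L_\star(m,n,k)\ \le\ 2D^{n+2}\Big(\frac{22n}{k}\Big)^k. \tag{1.1}$$

So for fixed $m$ and $k$, each complex dimension contributes one factor of $n$. Taking $k=\lfloor n/512\rfloor$ gives finite spectra that are exponentially larger than $\gamma_\star$.

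The question is related to Bézout's inequality over $\mathbb R$. That inequality is known to fail for equations of unequal degrees [8, Chap. 13]. Ottaviani and Shapiro conjectured that polynomials of degree $d$ in $\nu$ variables have at most $d^\nu$ isolated real common zeros [17]. We recall a counterexample with $1152$ zeros for quadrics in ten variables, but cannot supply a reference. The cyclic system of quadrics in Example 4.1 reproduces that number when it has nine equations. It was our starting point, and we claim no priority for it.

That system uses equations which lose all their real roots as a parameter moves. This cannot happen for an equation of odd degree, and the same parity obstruction affects CZ-eigenvalues of every odd order. We overcome it by encoding a walk that must pass a prescribed point but cannot jump over it.

For the upper bound, the estimates of Milnor [13] and Barone and Basu [1] lose a factor exponential in the number of variables. We use instead an argument of Wan and Zhang [19] for complex complete intersections, together with Smith's inequality.

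Section 2 collects the tools. Section 3 proves (1.1). Section 4 gives two explicit examples, and Sect. 5 concludes.

## 2 Preliminaries

We use the following known results. Cohomology has coefficients in $\mathbb F=\mathbb Z/2$. We put $B(X)=\sum_i\dim H^i_c(X)$, where $H_c^i$ is cohomology with compact supports. The symbol $h_j$ denotes the complete homogeneous symmetric polynomial of degree $j$.

**(F1)** A generic tensor of order $m$ and dimension $n$ has exactly $\gamma_Z$ eigenvector lines in $\mathbb C^n$ [5, Theorem 1.2].

**(F2)** Let $E_1,\dots,E_q$ be continuous on a box in $\mathbb R^q$. If each $E_i$ is positive on one of the two faces normal to the $i$th axis and negative on the other, then the $E_i$ have a common zero in the interior of the box [14].

**(F3)** If $X\subset\mathbb C^\nu$ is defined by real polynomials, then $B(X\cap\mathbb R^\nu)\le B(X)$. This is Smith's inequality [4, Chap. III] for complex conjugation. In particular, $X\cap\mathbb R^\nu$ has at most $B(X)$ compact connected components.

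**(F4)** The zero set of general polynomials of degrees $d_1,\dots,d_\ell$ in $\mathbb C^{\ell+k}$ is smooth and is homotopy equivalent to a wedge of $\mu_k$ spheres of dimension $k$. With $\Delta=d_1\cdots d_\ell$, one has $\mu_0=\Delta-1$ and

$$\mu_k+\mu_{k-1}=\Delta\,h_k(d_1-1,\dots,d_\ell-1)\qquad(k\ge1).$$

This zero set is the Milnor fibre of the top-degree forms; see [9, 10].

**(F5)** The following hold for algebraically constructible complexes of $\mathbb F$-sheaves [3, Sect. 4.1], [6, Chaps. 4 and 5].

- (a) If $Y$ is a local complete intersection of pure dimension $q$, not necessarily reduced, then $\mathbb F_Y[q]$ is perverse.
- (b) If $\pi$ is an affine morphism, then $R\pi_!$ is left $t$-exact and $R\pi_*$ is right $t$-exact for the perverse $t$-structure. Extension by zero along an affine open embedding preserves perversity.
- (c) For a complex $P$ on $\mathbb P^\nu$ and the inclusion $\iota$ of a general hyperplane, $\iota^!P\cong\iota^*P[-2]$.

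Wan and Zhang [19] proved bounds of the next type for $\ell$-adic cohomology. We need coefficients modulo 2 and unequal degrees, so we give their argument in this setting.

**Lemma 2.1** *Let $X\subset\mathbb C^{\ell+k}$ be the zero set of polynomials $p_1,\dots,p_\ell$ with $\deg p_i\le d_i$, where $d_i\ge 1$. If $\dim X\le k$, then*

$$B(X)\le d_1\cdots d_\ell\sum_{j=0}^kh_j(d_1-1,\dots,d_\ell-1).$$

*Proof* Put $\nu=\ell+k$, and abbreviate the right-hand side as $\Delta\sum_j h_j$. Choose general $q_i$ of degree $d_i$, and let $X_\tau$ be the zero set of the polynomials $(1-\tau)p_i+\tau q_i$. There is a Zariski open set $T\subset\mathbb C$ containing $0$ such that (F4) applies to $X_\tau$ for all $\tau\in T\setminus\{0\}$.

The total space $Y$ over $T$ is a complete intersection of dimension $k+1$, and $\pi:Y\to T$ is affine. By (F5a) and (F5b), $K=R\pi_!\mathbb F_Y[k+1]$ lies in nonnegative perverse degrees. Since $T$ is a smooth curve, $\mathcal H^i(K)=0$ for $i<-1$, and $\mathcal H^{-1}(K)$ has no nonzero section supported at a point. Hence its stalk at $0$ injects into a nearby stalk.

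The stalk of $\mathcal H^i(K)$ at $\tau$ is $H_c^{i+k+1}(X_\tau)$. Poincaré duality on $X_\tau$ and (F4) now give

$$H^i_c(X)=0\quad(i<k),\qquad \dim H_c^k(X)\le\Delta h_k. \tag{2.1}$$

This proves the lemma for $k=0$.

For $k\ge1$, let $P$ be the extension by zero of $\mathbb F_X[k]$ to $\mathbb P^\nu$. It is perverse. Let $\Lambda$ be a general hyperplane. Its complement is affine, so $\mathbb H^i(\mathbb P^\nu\setminus\Lambda,P)=0$ for $i>0$. By (F5c), the sequence of cohomology with supports in $\Lambda$ gives surjections

$$H_c^{k+i-2}(X\cap\Lambda)\longrightarrow H_c^{k+i}(X)\qquad(i>0).$$

Together with (2.1), this shows that $B(X)\le\Delta h_k+B(X\cap\Lambda)$. The set $X\cap\Lambda\subset\mathbb C^{\nu-1}$ has dimension at most $k-1$, and induction completes the proof. □

We also use repeatedly that a bounded algebraic subset of $\mathbb C^\nu$ is finite.

## 3 Counting the eigenvalues

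### 3.1 Upper bounds

We begin with the case in which the complex variety is finite. By (F1), applied to all principal subtensors, this includes generic tensors.

**Proposition 3.1** *If $V_\star(\mathcal A)$ is finite, then $\mathcal A$ has at most $\gamma_\star$ eigenvalues of type $\star$.*

*Proof* Suppose that $V_Z(\mathcal A)$ is finite. Every complex line near a real line meets the quadric $x^Tx=1$. So each real eigenvector line is isolated among the complex eigenvector lines.

In an affine chart of $\mathbb P^{n-1}$, eigenvector lines are defined by $n-1$ equations in $n-1$ unknowns. Isolated complex solutions of such a system persist under small perturbations. By (F1), there are at most $\gamma_Z$ real eigenvector lines.

A CZ-eigenvector with support $J$ restricts to a positive Z-eigenvector of the principal subtensor $\mathcal A_J$. Padding with zeros embeds $V_Z(\mathcal A_J)$ in $V_{CZ}(\mathcal A)$. If the latter is finite, the number of CZ-eigenvectors is therefore at most

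$$\sum_{j=1}^n\binom nj\frac{(m-1)^j-1}{m-2}=\gamma_{CZ}.\qquad\square$$

**Lemma 3.1** *Let $f_1,\dots,f_b$ and $g_1,\dots,g_q$ be real polynomials of degree at most $d$ in $\nu$ variables. Suppose that the complex zero set $V$ of the $f_i$ has dimension at most $k\le\nu$, and that $V\cap\mathbb R^\nu$ is compact. Then*

$$S=\{z\in V\cap\mathbb R^\nu: g_1(z)\ge0,\dots,g_q(z)\ge0\}$$

*has at most $2^{k+1}\binom{\nu+q+1}{k}d^{\nu+1}$ connected components.*

*Proof* First let $q=0$. An irreducible variety of dimension greater than $k$ is not contained in $V$, so a general real linear combination of the $f_i$ does not vanish identically on it. We can thus choose successively $\nu-k$ such combinations whose common zero set has dimension at most $k$.

Add a variable $v$ and the equation $v^2+\sum_if_i^2=0$. The resulting set $X\subset\mathbb C^{\nu+1}$ is defined by $\nu-k+1$ equations and has dimension at most $k$. Its real part is $S\times\{0\}$. By (F3) and Lemma 2.1, the number of components of $S$ is at most

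$$2d^{\nu-k+1}\,h_k(1,\underbrace{d-1,\dots,d-1}_{\nu-k},2d-1)\le 2^{k+1}\binom{\nu+1}{k}d^{\nu+1}. \tag{3.1}$$

Here $h_k$ has $\binom{\nu+1}k$ terms, each at most $(2d)^k$.

The passage to $q>0$ is a standard perturbation argument (cf. [2, Chap. 13]). Let $S'$ be obtained by relaxing each $g_i\ge0$ to $g_i\ge-\delta_i$. By compactness, distinct components of $S$ lie in distinct components of $S'$ when the $\delta_i>0$ are small. Choose them also to be general. Then for each $J\subset\{1,\dots,q\}$, the variety

$$V_J=V\cap\{g_i=-\delta_i:\ i\in J\}$$

has dimension at most $k-|J|$, and is empty if $|J|>k$.

For a component $C$ of $S'$, choose $J$ maximal with $C\cap V_J\ne\emptyset$. All other inequalities are strict on $C\cap V_J$. So this set is open and closed in $V_J\cap\mathbb R^\nu$, and contains one of its components. Applying (3.1) to each $V_J$ bounds the number of components of $S'$ by

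$$\sum_{j=0}^k\binom qj2^{k-j+1}\binom{\nu+1}{k-j}d^{\nu+1}\le2^{k+1}\binom{\nu+q+1}kd^{\nu+1}.\qquad\square$$

**Proposition 3.2** *Suppose that $\dim V_\star(\mathcal A)\le k\le n$. Then the $\star$-spectrum of $\mathcal A$, finite or not, has at most*

$$2^{k+1}\binom{3n+2}{k}D^{n+2}$$

*connected components.*

*Proof* The equations of $V_\star(\mathcal A)$ have degree at most $D$ in the $n+1$ variables $(\lambda,x)$. They imply $\lambda=\mathcal Ax^m$, so their real solution set is compact. The eigenpairs are selected by at most $2n$ inequalities of degree at most $D$. Apply Lemma 3.1 and project to the $\lambda$-axis. □

### 3.2 The building block

Write $m-1=2r+\theta$ with $\theta\in\{0,1\}$. Then $r\ge1$ and $r\ge D/4$. Fix an integer $N\ge2$, and put

$$M=N(r+1)+1,\qquad p(z,s)=\prod_{j=1}^r(z-js).$$

A *block of length $N$* has $N+2$ variables $t,z_0,z_1,\dots,z_N$. It also involves a homogenizing variable $s$, which will be shared by all blocks. Define

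$$u_i=t-z_1-\dots-z_i,\qquad \phi_i=p(u_i,Ms)\qquad(0\le i\le N),$$
$$c_0=-\phi_0\phi_N,\qquad c_i=\phi_{i-1}\phi_i\quad(1\le i\le N).$$

In particular $u_0=t$, and

$$c_0c_1\cdots c_N=-(\phi_0\phi_1\cdots\phi_N)^2. \tag{3.2}$$

Think of $u_0,\dots,u_N$ as a walk with steps $-z_1,\dots,-z_N$. If all $c_i$ are nonnegative, (3.2) forces the walk to land exactly on a root of $p(\cdot,Ms)$. The landing can occur at any step, and this choice produces the extra factor of $n$.

Let $\varepsilon>0$. To each variable of the block we attach a form of degree $m-1$, using auxiliary forms $E_0,\dots,E_N$. In the CZ case, set

$$E_i=z_i^\theta p(z_i,s)^2-\varepsilon(s+t)^\theta c_i,$$
$$G_t=0,\qquad G_{z_0}=-E_0,\qquad G_{z_i}=(-1)^\theta E_i\quad(1\le i\le N). \tag{3.3}$$

In the Z case, set

$$E_i=p(z_i,s)^2-\varepsilon c_i,$$
$$G_t=-\theta z_0E_0,\qquad G_{z_0}=t^\theta E_0,\qquad G_{z_i}=z_i^\theta E_i\quad(1\le i\le N). \tag{3.4}$$

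For $\theta=1$, the pair $(G_t,G_{z_0})$ in (3.4) uses the rotation behind the tensor without Z-eigenvalues in [15, Example 1.3] and [20, Example 1.1].

The *block equations* are $z_iG_{z_i}=0$ for $0\le i\le N$ in the CZ case. In the Z case they are $G_t=G_{z_0}=\dots=G_{z_N}=0$. An *admissible point* is a real solution $(s,t,z)$ of the block equations. In the CZ case we also require $s,t,z_i,G_{z_i}\ge0$.

**Lemma 3.2** *For all sufficiently small $\varepsilon>0$, the following hold.*

(i) *Every complex solution of the block equations satisfies*

$$|z_i|\le r|s|+\frac{\max(|s|,|t|)}{2N}\qquad(0\le i\le N).$$

(ii) *The origin is the only admissible point with $s=0$. There are finitely many admissible points with $s=1$.*

(iii) *There are at least $2(N-1)r^4D^{N-2}$ admissible points with $s=1$.*

*Proof* (i) Suppose not. By homogeneity, along some sequence $\varepsilon\to0$ there are solutions of norm one that violate the inequality for a fixed index $i$. Pass to a convergent subsequence.

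The limit solves the block equations with $\varepsilon=0$. In both cases these imply $z_jp(z_j,s)=0$, so $|z_j|\le r|s|$ for all $j$. The violated inequality then gives $s=t=0$ in the limit, and hence $z=0$. This contradicts the normalization.

(ii) Take an admissible point with $t\ne0$. We claim that every $c_i$ is nonnegative.

Let $i\ge1$. If $z_i=0$, then $u_{i-1}=u_i$ and $c_i=\phi_i^2\ge0$. If $z_i\ne0$, then $E_i=0$. This gives $c_i\ge0$ directly in the Z case, and also in the CZ case because there $z_i>0$ and $s+t>0$.

For $i=0$, we have $E_0\le0$ in the CZ case and $E_0=0$ in the Z case. Either gives $c_0\ge0$. This proves the claim, and (3.2) shows that $\phi_j=0$ for some $j$.

If $s=0$, this means $u_j=0$. But (i) gives $|u_j|\ge|t|/2>0$. So an admissible point with $s=0$ has $t=0$, and then $z=0$ by (i).

If $s=1$, every admissible point lies on one of the finitely many hyperplanes

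$$u_j=\rho,\qquad 0\le j\le N,\quad\rho\in\{0,M,\dots,rM\}.$$

The hyperplane $u_0=0$ accounts for the points with $t=0$. By (i), complex solutions on such a hyperplane satisfy

$$|t|\le rM+Nr+\tfrac12\max(1,|t|).$$

So $t$ is bounded, and by (i) so is $z$. These solutions form a bounded algebraic set, which is finite.

(iii) Set $s=1$. Choose

$$a\in\{1,\dots,N-1\},\qquad \rho\in\{M,2M,\dots,rM\},\qquad z_a,z_{a+1}\in\{1,\dots,r\}.$$

There are $(N-1)r^3$ choices. Put $t=\rho+z_1+\dots+z_a$, and let the remaining $z_i$ range over $[0,r+1]$. Then $t>0$ and $u_a=\rho$. Hence $c_a=c_{a+1}=0$ and $E_a=E_{a+1}=0$. Moreover,

$$1\le u_i-\rho\le M-1\quad(i<a),\qquad 1\le\rho-u_i\le M-1\quad(i>a).$$

The roots of $p(\cdot,M)$ are simple and are spaced $M$ apart. So $\phi_0,\dots,\phi_{a-1}$ have one strict sign, and $\phi_{a+1},\dots,\phi_N$ have the opposite sign. It follows that $c_i>0$ for all $i\notin\{a,a+1\}$, including $i=0$.

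The quantities $t$ and $c_i$ are bounded on this region, independently of $\varepsilon$. For small $\varepsilon$ and $i\notin\{a,a+1\}$, we therefore have, whatever the other coordinates are,

$$E_i<0\ \text{ if } z_i\in\{1,\dots,r\},\qquad E_i>0\ \text{ if } z_i\in\{\tfrac12,\tfrac32,\dots,r+\tfrac12\}.$$

Thus $E_i$ changes sign across each of the $2r$ intervals $[j/2,(j+1)/2]$, $1\le j\le2r$. We take these intervals as the options for $z_0$. Each $z_i$ with $i\notin\{0,a,a+1\}$ has the same $2r$ options, together with the following.

- In the CZ case with $\theta=0$, we may fix $z_i=0$, since there $G_{z_i}=p(0,1)^2-\varepsilon c_i>0$.
- In the CZ case with $\theta=1$, we have $E_i<0$ at $z_i=0$. We may fix $z_i=0$, where $G_{z_i}>0$. We may also use $[0,\frac12]$, across which $E_i$ changes sign.
- In the Z case with $\theta=1$, we may fix $z_i=0$, where $G_{z_i}=0$.

The Z case with $\theta=0$ needs no further option. In all four cases, each such $z_i$ has $D$ options.

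Select one option for every index outside $\{a,a+1\}$. By (F2), the $E_i$ belonging to the chosen intervals have a common zero in the interior of the resulting box. This point is admissible.

Different selections give different points. Indeed, $a$ is the only index with $\phi_a=0$, we have $\rho=u_a$, and each $z_i$ determines its option. The total is $(N-1)r^3\cdot2r\cdot D^{N-2}$. □

### 3.3 The main theorem

We now join several blocks into one tensor.

**Proposition 3.3** *Let $N_1,\dots,N_k\ge2$ and $n=1+\sum_j(N_j+2)$. There is a tensor $\mathcal A\in T^m(\mathbb R^n)$ that has finitely many $\star$-eigenpairs, satisfies $\dim V_\star(\mathcal A)\le k$, and has at least*

$$\prod_{j=1}^k2(N_j-1)r^4D^{N_j-2}\ \ge\ D^{n-1}\prod_{j=1}^k\frac{N_j-1}{128} \tag{3.5}$$

*eigenvalues of type $\star$.*

*Proof* Let $x$ consist of $s$ and the variables of $k$ blocks of lengths $N_1,\dots,N_k$. Choose $\varepsilon$ so that Lemma 3.2 holds for every block. Let $G(x)$ have the component $G_s=0$ and the components (3.3) or (3.4) on each block. Choose $\mathcal A_0$ with $\mathcal A_0x^{m-1}=-G(x)$, so that $w=\lambda x+G(x)$.

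*Points of $V_\star(\mathcal A_0)$ with $\lambda\ne0$.* Multiply $x$ by a number $\kappa\in\mathbb C$ with $\kappa^{m-2}\lambda=1$. The result lies in the algebraic set $W$ defined by $x\circ(x+G(x))=0$ in the CZ case, and by $x+G(x)=0$ in the Z case.

On $W$ we have $s=0$. In each block we have $t=0$, except in the Z case with $\theta=1$. There the equations $t=z_0E_0$ and $z_0=-tE_0$ give $t^2+z_0^2=0$. So $|t|\le|z_0|$ in all cases.

Suppose that $W$ is unbounded. Since $G$ has degree at least two, a limit of $x/\|x\|$ along an unbounded sequence solves all the block equations. It has $s=0$, and $|t|\le|z_0|$ in each block. Lemma 3.2(i) gives $|z_0|\le|t|/(2N)$. Hence $t=0$ and $z=0$ in each block, which is impossible for a unit vector.

So $W$ is finite. Each line through the origin meets $x^Tx=1$ in at most two points. Thus $V_\star(\mathcal A_0)$ has finitely many points with $\lambda\ne0$.

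*Points with $\lambda=0$.* These lie on the cone defined by all the block equations. By Lemma 3.2(i), projection of this cone to the $k+1$ coordinates $s,t^{(1)},\dots,t^{(k)}$ has bounded, hence finite, fibres. The cone therefore has dimension at most $k+1$. Each of its irreducible components contains the origin, so its intersection with $x^Tx=1$ has dimension at most $k$. We conclude that $\dim V_\star(\mathcal A_0)\le k$.

A real unit vector is a $\star$-eigenvector with $\lambda=0$ exactly when it is admissible in every block. By Lemma 3.2(ii), it has $s\ne0$, and there are finitely many such vectors. After scaling to $s=1$, the blocks are independent. Lemma 3.2(iii) gives at least as many pairwise nonproportional eigenvectors as the left side of (3.5). The inequality in (3.5) follows from $r\ge D/4$.

*Separating the eigenvalues.* For $b\in\mathbb R^n$, choose $\mathcal A$ with

$$\mathcal Ax^{m-1}=\mathcal A_0x^{m-1}+(b^Tx)^{m-2}x. \tag{3.6}$$

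The map $(\lambda,x)\mapsto(\lambda+(b^Tx)^{m-2},x)$ preserves $w$. It is thus an isomorphism $V_\star(\mathcal A_0)\to V_\star(\mathcal A)$ and a bijection on eigenpairs.

If $(\lambda,x)$ and $(\lambda',x')$ are eigenpairs with $x'\ne\pm x$, then both expressions

$$\lambda+(b^Tx)^{m-2}\pm\big(\lambda'+(b^Tx')^{m-2}\big)$$

are nonzero polynomials in $b$. For general $b$, nonproportional eigenvectors of $\mathcal A$ therefore have eigenvalues of different absolute values. □

**Theorem 3.1** *Let $m\ge3$ and $\star\in\{Z,CZ\}$.*

(i) *For $n\ge8$ and $1\le k\le n$,*

$$D^{n-1}\Big(\frac{n}{256k}\Big)^k\le L_\star(m,n,k)\le2D^{n+2}\Big(\frac{22n}{k}\Big)^k.$$

*In particular, $L_\star(m,n,k)=\Theta(n^kD^n)$ as $n\to\infty$ with $m$ and $k$ fixed.*

(ii) *For every $n\ge260$, some tensor in $T^m(\mathbb R^n)$ has finitely many $\star$-eigenpairs and more than $\gamma_\star$ eigenvalues of type $\star$. For all sufficiently large $m$, the same holds with $n=13$.*

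(iii) *For every $n\ge512$, some tensor in $T^m(\mathbb R^n)$ has finitely many $\star$-eigenpairs and more than $\frac13\,2^{\lfloor n/512\rfloor}\gamma_\star$ eigenvalues of type $\star$.*

*Proof* (i) The upper bound follows from Proposition 3.2, since $\binom{3n+2}k\le(4en/k)^k$ and $8e<22$.

Suppose that $k\le n/8$. Divide $n-1$ coordinates into $k$ blocks as evenly as possible. Then

$$N_j-1\ge\Big\lfloor\frac{n-1}k\Big\rfloor-3\ge\frac nk-4\ge\frac n{2k},$$

and (3.5) gives the lower bound.

If $k>n/8$, use the tensor constructed for $k=1$. It has at least $D^{n-1}/32$ eigenvalues, while $(n/(256k))^k\le1/32$.

(ii) One block of length $n-3$ gives at least $2(n-4)r^4D^{n-5}$ eigenvalues. Since $\gamma_\star<D^n/(m-2)$, it suffices that

$$n-4\ge\frac12\Big(\frac Dr\Big)^4\frac D{m-2}.$$

The right side is at most $243/2$ for $m=3$, and at most $256$ for $m\ge4$. It tends to $8$ as $m\to\infty$. Both claims follow.

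(iii) The tensor constructed in (i) with $k=\lfloor n/512\rfloor$ has at least $2^kD^{n-1}$ eigenvalues, and $\gamma_\star<3D^{n-1}$. □

**Remark 3.1** Let $m\ge4$ be even and $\mathcal Bx^{m-1}=(x^Tx)^{(m-2)/2}x$. The complementarity eigenvalues of the pair $(\mathcal A,\mathcal B)$, in the sense of [7, 12], are the CZ-eigenvalues of $\mathcal A$. By Theorem 3.1(iii), the bound $nm^{n-1}$ of those papers fails for large $n$ if nonsingularity is replaced by finiteness of the spectrum. This happens even though $\mathcal B$ is positive definite.

## 4 Examples

When $D$ is even, a simpler cyclic system already exceeds the generic bound. The counts below are exact. For $N\ge3$, let $x=(s,t,z_1,\dots,z_N)$, and put

$$q_i=(t-is)(t-(i+1)s)\quad(1\le i<N),\qquad q_N=-(t-s)(t-Ns).$$

The product of the $q_i$ is $-\prod_{j=1}^N(t-js)^2$. If $(s,t)\neq0$ and all $q_i\ge0$, it follows that $t=js$ for some $j\in\{1,\dots,N\}$. At each such point, exactly two of the $q_i$ vanish and the others are positive.

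**Example 4.1** Let $m=3$, $N=13$ and $n=15$, and take

$$\mathcal A_0x^2=(0,\ 0,\ z_1^2-q_1,\dots,z_{13}^2-q_{13}).$$

A Z-eigenvector with $(s,t)\ne0$ has $\lambda=0$ and $z_i^2=q_i$. This gives $13\cdot2^{11}$ lines. For $s=t=0$, the equations $z_i^2=\lambda z_i$ give $2^{13}-1$ more.

After a general shift (3.6), the tensor has exactly $34815$ pairs $\pm\lambda$ of Z-eigenvalues. A generic tensor of this size has only $2^{15}-1=32767$ eigenvector lines, even over $\mathbb C$.

**Example 4.2** Let $m=4$, $N=32$ and $n=34$. Let the first two components of $\mathcal A_0x^3$ be zero, and let the others be

$$z_i(z_i-s)^2-10^{-6}(s+t)q_i\qquad(1\le i\le32).$$

A CZ-eigenvector with $(s,t)\ne0$ has $\lambda=0$, and $w\ge0$ forces all $q_i\ge0$. Scale it so that $s=1$ and $t\in\{1,\dots,32\}$.

If $q_i=0$, then $z_i\in\{0,1\}$. If $q_i>0$, then $\beta_i=10^{-6}(1+t)q_i$ lies in $(0,4/27)$. In that case $z_i$ is either $0$ or one of the three positive roots of $z(z-1)^2=\beta_i$. This gives $32\cdot2^2\cdot4^{30}=2^{67}$ eigenvectors. For $s=t=0$, there is one more eigenvector for each nonempty support.

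After a general shift (3.6), there are exactly $2^{67}+2^{32}-1$ CZ-eigenvalues, whereas $\gamma_{CZ}=2^{67}-2^{33}$.

## 5 Conclusions

For every order $m\ge3$, a finite CZ-spectrum or Z-spectrum can exceed the generic bound by a factor exponential in the dimension $n$. For fixed $m$ and $k\ge1$, the largest possible excess among tensors with $\dim V_\star\le k$ has order $n^k$. This also gives the worst-case order of the number of outer iterations in the algorithms of [15, 20] on such tensors.

The constants in (1.1) have not been optimized. We have not determined the exact exponential growth rate when $k$ is unrestricted, or the smallest dimension in which the generic bound fails.

## References

1. Barone, S., Basu, S.: Refined bounds on the number of connected components of sign conditions on a variety. Discrete Comput. Geom. **47**, 577–597 (2012)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
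3. Beilinson, A., Bernstein, J., Deligne, P.: Faisceaux pervers. Astérisque **100** (1982)
4. Bredon, G.E.: Introduction to Compact Transformation Groups. Academic Press, New York (1972)
5. Cartwright, D., Sturmfels, B.: The number of eigenvalues of a tensor. Linear Algebra Appl. **438**, 942–952 (2013)
6. Dimca, A.: Sheaves in Topology. Springer, Berlin (2004)
7. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. **170**, 507–539 (2018)
8. Fulton, W.: Intersection Theory, 2nd edn. Springer, New York (1998)
9. Greuel, G.-M., Hamm, H.A.: Invarianten quasihomogener vollständiger Durchschnitte. Invent. Math. **49**, 67–86 (1978)
10. Hamm, H.A.: Lokale topologische Eigenschaften komplexer Räume. Math. Ann. **191**, 235–252 (1971)
11. Kozhasov, K.: On fully real eigenconfigurations of tensors. SIAM J. Appl. Algebra Geom. **2**, 339–347 (2018)
12. Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. **63**, 143–168 (2016)
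13. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. **15**, 275–280 (1964)
14. Miranda, C.: Un'osservazione su un teorema di Brouwer. Boll. Un. Mat. Ital. (2) **3**, 5–7 (1940)
15. Nie, J., Zhang, X.: Real eigenvalues of nonsymmetric tensors. Comput. Optim. Appl. **70**, 1–32 (2018). Example numbering follows arXiv:1503.06881
16. Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symb. Comput. **40**, 1302–1324 (2005)
17. Shapiro, B.: Problems around polynomials: the good, the bad and the ugly. Arnold Math. J. **1**, 91–99 (2015)
18. Song, Y., Qi, L.: Eigenvalue analysis of constrained minimization problem for homogeneous polynomial. J. Global Optim. **64**, 563–575 (2016)
19. Wan, D., Zhang, D.: Betti number bounds for varieties and exponential sums. arXiv:2501.12623 (2025)
20. Zeng, M.: Tensor Z-eigenvalue complementarity problems. Comput. Optim. Appl. **78**, 559–573 (2021)
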